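# Gauss–Hermite Quantiles-of-Means and the Minimax Limits of Byzantine-Robust Aggregation of Local Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Byzantine-robust distributed inference, $m$ workers with $n$ observations each usually report their local means, and a fraction $\alpha$ of the reports is arbitrary. The normal limits of the median-of-means and of its variance reduced version assume $m=o(n)$. This paper determines what local means can achieve without that restriction. We first show that $K$ smoothed quantiles, placed at the Gauss–Hermite nodes, give a robust estimator that is asymptotically normal for $m=o(n^{2K-1})$. We then prove that, for sub-Gaussian data in $\mathbb R^p$, the minimax error over all aggregators of local means has order
$$\sqrt{\frac{p}{mn}}+\frac{\alpha}{\sqrt n}\sqrt{1+\frac{\log(1/\alpha)}{\log n}}$$
for all $m$, $p$, $n\ge2$ and $\alpha\le1/4$. When $p=1$ and the Byzantine term dominates, we find the exact constant, which is a step function of $\log(1/\alpha)/\log n$. The error is asymptotic to $\Gamma_K\alpha/\sqrt n$ for $n^{-K}\ll\alpha\ll n^{1-K}$, where $\sqrt{\pi/2}=\Gamma_1<\Gamma_2<\cdots$ and $\Gamma_K\sim2\sqrt K$. The steps disappear if each worker also sends one raw observation.

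**Keywords:** Byzantine robustness, distributed inference, median-of-means, Gauss–Hermite quadrature, minimax constant

## 1 Introduction

Large datasets are often spread over many machines, and a master machine must draw conclusions from short messages. The most common message is a local mean, either of observations or of gradients. Two difficulties then arise.

The first is that some workers may be faulty or malicious (Lamport et al., 1982), so the messages cannot simply be averaged. The second is that a local mean is only approximately normal. A robust summary such as the median is biased by the remaining skewness, and adding machines does not reduce this bias.

We adopt the setting of Tu, Liu, Mao and Chen (2021). A trusted master $\mathcal H_0$ and workers $\mathcal H_1,\dots,\mathcal H_m$ each hold $n$ observations. All $N=(m+1)n$ observations are i.i.d. copies of $X\in\mathbb R^p$, which has mean $\mu$.

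**Definition 1 (Local-mean aggregation with Byzantine failures).** An unknown nonrandom set $\mathcal B$ contains at most $\alpha m$ workers. For $j\notin\mathcal B$, the message $\bar X_j$ is the sample mean on $\mathcal H_j$. For $j\in\mathcal B$, it is arbitrary and may depend on all the data. A *local-mean aggregator* is any, possibly randomized, function of $\bar X_1,\dots,\bar X_m$ and of the master's $n$ raw observations.

The best-known aggregator is the median-of-means (MOM), whose asymptotic efficiency is $2/\pi$. The variance reduced MOM (VRMOM) of Tu et al. (2021) combines equally spaced quantile levels and raises the efficiency towards $3/\pi$. Both normal limits assume $m=o(n)$. This leaves out networks of many small devices, and it suggests the following question.

> *When machines greatly outnumber local observations, how accurately can the mean be recovered from corrupted local means, and is anything lost by sending only means?*

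### 1.1 Contributions and Related Works

Our first contribution is to use several quantile levels to remove bias. With $K$ suitably placed levels, normality holds for $m=o(n^{2K-1})$ and $o(\sqrt m)$ Byzantine machines (Theorem 1). Two levels already allow $m=o(n^3)$ and have efficiency $0.997$. The analysis also proves the covariance comparison conjectured in Remark 4 of Tu et al. (2021).

Our main contribution is the minimax theory. Theorem 3 gives the rate up to absolute constants, and Theorem 4 gives the exact constant. Theorem 5 shows that local means are strictly less informative than raw data in each regime $n^{-K}\ll\alpha\ll n^{1-K}$ with $K\ge2$.

Minsker and Strawn (2017) proved normality of MOM and of related M-estimators for $m=o(n)$ under a third moment. Yin et al. (2018) proved the lower bound $\alpha/\sqrt n+\sqrt{p/(mn)}$. In fixed dimension, their bound for the median has an extra term $1/n$, and their bound for the trimmed mean has an extra factor $\sqrt{\log(mn)}$. Treating the messages as arbitrary sub-Gaussian variables gives the Byzantine term $\alpha\sqrt{\log(1/\alpha)/n}$, which is optimal for $n=1$ (Lugosi and Mendelson, 2021). Theorem 3 closes the gap between $\alpha/\sqrt n$ and this term, and shows that neither is the right order in general. Related work allows general processing of each batch. It includes Qiao and Valiant (2018) on discrete distributions, and Ng et al. (2026), who obtain rates up to logarithms under moment and privacy constraints.

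Several ingredients are classical. Combining quantile levels goes back at least to Zou and Yuan (2008) in regression. Approximating a mean by a few quantiles or quadrature points appears in Pearson and Tukey (1965) and Miller and Rice (1983). The constant $\Gamma_1$ and the two-point argument come from Huber (1964); see also Chen et al. (2018). Our general upper bound uses minimum distance estimation (Donoho and Liu, 1988), and its proof uses a doubling argument for analytic functions in the spirit of Roytwarf and Yomdin (1997). To our knowledge, the rate in Theorem 3 and the constants $\Gamma_K$, $K\ge2$, in Theorem 4 are new.

### 1.2 Paper Organization and Notations

Section 2 presents the estimator and its theory. Section 3 gives the minimax results, Section 4 treats risk minimization, and Section 5 concludes. Proofs are in the appendices.

We write $Z,Z_1,Z_2,\dots$ for independent standard normal variables, with distribution function $\Phi$ and density $\varphi$. Put $\|g\|_q=(\mathbb E|g(Z)|^q)^{1/q}$. The monic Hermite polynomials $H_r$ satisfy $H_{r+1}=xH_r-H_r'$ and $\|H_r\|_2^2=r!$. The Euclidean norm is $|\cdot|$, total variation distance is $\mathrm{TV}$, and $A\preceq B$ means that $B-A$ is positive semidefinite. Outside Appendix C, the letters $c$ and $C$ denote positive absolute constants.

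## 2 Proposed Methods

### 2.1 Gauss–Hermite Quantiles-of-Means Estimator

Let $p=1$, and let $X$ have variance $\sigma^2$ and cumulants $\kappa_j$. For smooth laws, the median of a local mean differs from $\mu$ by about $-\kappa_3/(6\sigma^2n)$ (Hall, 1980). When $\kappa_3\ne0$, this is $o(N^{-1/2})$ only if $m=o(n)$.

**The key idea.** A distribution function $F$ has mean $\mathbb E\,F^{-1}(\Phi(Z))$. For a standardized local mean, the term of order $n^{-r/2}$ in the Cornish–Fisher expansion of $F^{-1}(\Phi(z))$ is a polynomial of degree at most $r+1$. A quadrature rule that integrates polynomials against $\varphi$ therefore recovers the mean from a few quantiles.

Let $\Delta_1,\dots,\Delta_K$ be the zeros of $H_K$, which lie in $[-2\sqrt K,2\sqrt K]$. Let $w_k>0$ be the Gauss–Hermite weights, so that
$$\sum_{k=1}^Kw_kV(\Delta_k)=\mathbb EV(Z)\quad\text{for all polynomials }V\text{ of degree at most }2K-1.\tag{1}$$

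**The estimator.** Let $\hat\sigma^2$ be the master's sample variance and $\hat\mu_{\rm MOM}$ the median of the messages. Define smoothed quantiles $\hat x_k$ by
$$\frac1m\sum_{j=1}^m\Phi\Big(\frac{\sqrt n(\hat x_k-\bar X_j)}{\hat\sigma}\Big)=\Phi(\Delta_k).\tag{2}$$
Let $\tilde x_k$ be the projection of $\hat x_k$ onto the interval with endpoints $\hat\mu_{\rm MOM}\pm3\hat\sigma\sqrt{K/n}$. The *Gauss–Hermite quantiles-of-means* (GHQM) estimator is
$$\hat\mu_K=\sum_{k=1}^Kw_k\tilde x_k.$$
If $\hat\sigma=0$, we set $\hat\mu_K=\hat\mu_{\rm MOM}$. For $p>1$, we work coordinatewise.

**Remark 1.** The smoothing in (2) allows discrete data, and the projection preserves the breakdown point of the median. Each $\tilde x_k$ is found by bisection at a cost of $O(m)$ per step. For $K=1$, equation (2) is the estimating equation underlying VRMOM with infinitely many levels. For $K=2$, we average the smoothed quantiles at levels $\Phi(-1)$ and $\Phi(1)$.

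### 2.2 Theories for GHQM Estimator

Here $K$, $p$ and the law of $X$ are fixed. Let $\Sigma$ be the covariance matrix of $X$, with standard deviations $\sigma_l>0$ and correlations $\rho_{ll'}$. Put $b_r=\sum_kw_kH_r(\Delta_k)$ and
$$(\mathcal C_K)_{ll'}=\sigma_l\sigma_{l'}\sum_{r\ge0}\frac{2^{-r}b_r^2}{(r+1)!}\,\rho_{ll'}^{\,r+1}.\tag{3}$$

**Theorem 1 (Asymptotic normality of GHQM).** Suppose $\mathbb E|X|^{2K+1}<\infty$. If $m,n\to\infty$ with $m=o(n^{2K-1})$ and $\alpha=o(m^{-1/2})$, then
$$\sqrt N(\hat\mu_K-\mu)\xrightarrow{d}\mathcal N(0,\mathcal C_K).$$
The same holds if each $\hat\sigma_l$ is any consistent estimator of $\sigma_l$ computed from the master's data.

**Theorem 2 (Convergence rate of GHQM).** Suppose $\mathbb E|X|^{2K+1}<\infty$ and $\alpha\le1/2-\delta$ for a fixed $\delta>0$. As $n\to\infty$, with no restriction on $m$,
$$|\hat\mu_K-\mu|=O_{\mathbb P}\Big(\frac{\alpha}{\sqrt n}+\frac1{\sqrt{mn}}+\frac1{n^{K}}\Big).$$

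**Remark 2.** No other $K$ levels and weights give as small a bias for all laws. Take any $K$-point rule whose weights sum to one, and let $r\ge1$ be the first index with $b_r\ne0$. By uniqueness of Gauss quadrature, $r\le2K$, with equality only for (1). Choose a law with $\kappa_j=0$ for $3\le j\le r$ and $\kappa_{r+1}\neq0$. By Lemma 1, the weighted population quantiles then have bias of exact order $n^{-r/2}$.

The limiting covariance of MOM is $(\mathcal C_{\rm MOM})_{ll'}=\sigma_l\sigma_{l'}\arcsin\rho_{ll'}$.

**Proposition 1 (Efficiency in every dimension).** With $c_1=1/4$ and $c_K=4^{1-K}\sqrt K$ for $K\ge2$,
$$\Sigma\preceq\mathcal C_K\preceq\Sigma+c_K(\mathcal C_{\rm MOM}-\Sigma).$$

The matrix $\mathcal C_1$ is the limit of the VRMOM covariance as its number of levels grows. Tu et al. (2021) checked $\mathcal C_1\preceq\mathcal C_{\rm MOM}$ numerically for $p=2$ and conjectured it for all $p$. Proposition 1 proves this. For $p=1$, summing (3) gives efficiency $3/\pi$ when $K=1$ and about $0.997$ when $K=2$.

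## 3 Minimax Theories for Local-Mean Aggregators

Theorem 2 reaches any polynomial number of machines, but its constant depends on $K$. We now show that no aggregator can avoid such a dependence.

Let $\mathcal P_p$ be the set of laws $P$ on $\mathbb R^p$, with mean denoted by $\mu_P$, such that
$$\mathrm{Cov}(X)\preceq I,\qquad\mathbb Ee^{\langle t,X-\mu_P\rangle}\le e^{2|t|^2}\quad\text{for all }t\in\mathbb R^p.$$
The minimax error $\mathcal R_p(n,m,\alpha)$ is the infimum of all $r$ for which some local-mean aggregator satisfies $\mathbb P(|\hat\mu-\mu_P|>r)\le1/10$ for every $P\in\mathcal P_p$ and every attack.

**Theorem 3 (Minimax rate).** For all $m,p\ge1$, $n\ge2$ and $0<\alpha\le1/4$, up to absolute constant factors,
$$\mathcal R_p(n,m,\alpha)\asymp\sqrt{\frac p{mn}}+\frac\alpha{\sqrt n}\sqrt{1+\frac{\log(1/\alpha)}{\log n}}.$$

To state the exact constant, define
$$\Gamma_K=\max\Big\{\frac{\mathbb E[ZR(Z)]}{\mathbb E|R(Z)|}:\ R\neq0\text{ an odd polynomial of degree at most }2K-1\Big\}.\tag{4}$$

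**Theorem 4 (Exact minimax constant).** Fix $K\ge1$. Let $n\to\infty$ with
$$\alpha n^{K}\to\infty,\qquad\alpha n^{K-1}\to0,\qquad m\alpha^2\to\infty.\tag{5}$$
Then $\mathcal R_1(n,m,\alpha)=(\Gamma_K+o(1))\,\alpha/\sqrt n$.

**Proposition 2.** The sequence $\Gamma_K$ is strictly increasing, and $\Gamma_K/\sqrt K\to2$. Its first terms are $\Gamma_1=\sqrt{\pi/2}\approx1.25$ and $\Gamma_2=\sqrt{\pi/2}\,(1-y)/y\approx1.95$, where $y\in(0,1)$ solves $(1-y)e^{-y/2}=1/2$.

Thus the constant jumps whenever $\log(1/\alpha)/\log n$ crosses an integer. The intuition is as follows. The $j$-th cumulant of $\sqrt n$ times a local mean is $\kappa_jn^{1-j/2}$. The master knows $\kappa_j$ to within $n^{-1/2}$, which leaves an uncertainty of order $n^{-(j-1)/2}$. The adversary can imitate any change of size $\alpha$ in the law of the messages. It can therefore exploit the cumulant of order $2K-1$ once $\alpha\ll n^{1-K}$.

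**Theorem 5 (One raw observation removes the steps).** Assume (5), and let each honest worker send its first observation together with its local mean. Then the minimax error over $\mathcal P_1$ is $(\sqrt{\pi/2}+o(1))\,\alpha/\sqrt n$, whatever the value of $K$. It is the same if the workers send all their data.

The factor lost by sending only means is therefore $\Gamma_K/\Gamma_1$, which is unbounded in $K$.

## 4 Application for Byzantine Distributed Statistical Optimization

Let $\theta^*$ minimize $\mathbb Ef(X,\theta)$ over $\mathbb R^p$, and put $g_j(\theta)=n^{-1}\sum_{i\in\mathcal H_j}\nabla f(X_i,\theta)$. We use GHQM in the robust surrogate likelihood (RCSL) method of Tu et al. (2021), which builds on Jordan et al. (2019).

The master computes its own empirical risk minimizer $\hat\theta^{(0)}$. It computes each $\hat\sigma_l$ once, from its individual gradients at $\hat\theta^{(0)}$. In round $t$, it aggregates the reported values of $g_j(\hat\theta^{(t)})$ by GHQM into $\bar g^{(t)}$ and sets
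$$\hat\theta^{(t+1)}=\operatorname*{argmin}_\theta\Big\{\frac1n\sum_{i\in\mathcal H_0}f(X_i,\theta)-\big\langle g_0(\hat\theta^{(t)})-\bar g^{(t)},\theta\big\rangle\Big\}.$$

**Assumption 1.** The dimension is fixed. The function $f(x,\cdot)$ is convex and twice differentiable, with an $L(x)$-Lipschitz Hessian on a fixed neighborhood of $\theta^*$. The gradient $\nabla f(X,\theta^*)$ has mean zero and positive coordinate variances, and $\mathbf A=\mathbb E\nabla^2f(X,\theta^*)$ is positive definite. All moments of $\nabla f(X,\theta^*)$, $\nabla^2f(X,\theta^*)$ and $L(X)$ are finite.

**Theorem 6 (Asymptotic normality of GHQM-based RCSL).** Suppose Assumption 1 holds and $m,n,\alpha$ are as in Theorem 1. For every fixed $t\ge3K$,
$$\sqrt N(\hat\theta^{(t)}-\theta^*)\xrightarrow{d}\mathcal N(0,\mathbf A^{-1}\mathcal C_K\mathbf A^{-1}),$$
where $\mathcal C_K$ is computed from the covariance of $\nabla f(X,\theta^*)$.

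A constant number of rounds thus gives a normal limit for any polynomial number of machines.

## 5 Conclusions and Future Work

The restriction $m=o(n)$ can be removed by placing the quantile levels at Gauss–Hermite nodes. What cannot be removed, as long as only means are sent, is the factor $\sqrt{1+\log(1/\alpha)/\log n}$ in the Byzantine term.

The estimator behind Theorem 3 uses $\alpha$, and we make no claim about its running time. Theorems 1, 2 and 6 keep the dimension fixed. We also leave open the exact constant for $p>1$, and its behavior at the transition points $\alpha\asymp n^{-K}$.

# Appendix

Appendices A, B and C prove the results of Sections 2, 3 and 4, respectively. We use two standard inequalities. The first is due to Indritz (1961). The second is Gaussian hypercontractivity (Janson, 1997, Chapter 5), for polynomials $R$ of degree at most $d$ and $q\ge2$:
$$|H_r(x)|\le\sqrt{r!}\,e^{x^2/4},\qquad\|R\|_q\le(q-1)^{d/2}\|R\|_2.\tag{6}$$

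## A Proof of Theories for GHQM Estimator

### A.1 Technical Lemmas

Let $X$ be real. By shift equivariance we take $\mu=0$. Let $Y$ be $\sqrt n$ times an honest local mean, and put $Y_j=\sqrt n\bar X_j$. For a nonrandom bandwidth $h>0$, put $s^2=\sigma^2+h^2$, $\lambda_j=\kappa_j/s^j$ and
$$F(x)=\mathbb E\,\Phi\Big(\frac{x-Y}h\Big),\qquad\hat F(x)=\frac1m\sum_{j=1}^m\Phi\Big(\frac{x-Y_j}h\Big).$$
Let $Q=F^{-1}\circ\Phi$ and $\hat Q=\hat F^{-1}\circ\Phi$. The first lemma is the Cornish–Fisher expansion (see Hall, 1992). We include a proof of the algebraic properties that we need.

**Lemma 1.** Fix $z\in\mathbb R$, an integer $J\ge1$ and $M_0\ge1$. As $n\to\infty$, uniformly over $\mathbb E|X|^{J+2}\le M_0$ and $h\in[1/M_0,M_0]$,
$$Q(z)=s\Big\{z+\sum_{r=1}^{J-1}n^{-r/2}q_r(z)\Big\}+O(n^{-J/2}),\qquad F'(Q(z))=\frac{\varphi(z)}s+o(1).$$
Here $q_r$ is a polynomial in $z,\lambda_3,\dots,\lambda_{r+2}$. It has degree at most $r+1$ in $z$, and $\mathbb Eq_r(Z)=0$. If $\lambda_j=0$ for $3\le j\le r+1$, then $q_r=\lambda_{r+2}H_{r+1}/(r+2)!$.

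*Proof.* The function $F(sx)$ is the distribution function of the normalized sum of the variables $(X_i+hZ_i)/s$. Their characteristic function is bounded by $e^{-h^2t^2/(2s^2)}$, so Cramér's condition holds uniformly. Put $\varepsilon=n^{-1/2}$ and consider the formal series
$$\mathcal E=\exp\Big\{\sum_{j\ge3}\varepsilon^{j-2}\lambda_j(-\partial)^j/j!\Big\}\Phi.$$
The Edgeworth theorem (Petrov, 1975, Chapter VI, Theorem 1) shows that $F(sx)$ equals the sum of the terms of $\mathcal E(x)$ of order below $\varepsilon^J$, up to a uniform error $O(\varepsilon^J)$.

In particular $F(sx)\to\Phi(x)$ uniformly. Since $|F''|\le h^{-2}$, also $sF'(sx)\to\varphi(x)$ uniformly. Taylor's formula now gives both displayed claims, where $q=z+\sum_r\varepsilon^rq_r$ is the formal solution of $\mathcal E(q(z))=\Phi(z)$.

Put $B_i=\{(-\partial)^i\mathcal E'/\mathcal E'\}(q)$. Since $\mathcal E'(q)q'=\varphi$, we have $\{(-\partial)^i\mathcal E'\}(q)=\varphi B_i/q'$. Differentiating this identity in $z$, and $\mathcal E(q)=\Phi$ in $\varepsilon$, gives
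$$B_0=1,\qquad B_{i+1}=(z-\partial_z)\frac{B_i}{q'},\qquad\varepsilon\partial_\varepsilon q=\sum_{j\ge3}\frac{(j-2)\varepsilon^{j-2}\lambda_j}{j!}B_{j-1}.\tag{7}$$
Suppose $q_a$ is a polynomial of degree at most $a+1$ for all $a<r$. For such $a$, the coefficient of $\varepsilon^a$ has degree at most $a$ in $1/q'$, and hence at most $i+a$ in $B_i$. The last identity in (7) then shows that $q_r$ is a polynomial of degree at most $(j-1)+(r-j+2)=r+1$.

It also shows that $q_r=zV-V'$ for some polynomial $V$, so $\mathbb Eq_r(Z)=0$. The final claim holds because the coefficient of $\varepsilon^0$ in $B_i$ is $H_i$. ∎

For finitely many nodes $z_k$ and real weights $w_k$, define
$$\psi(x)=\sum_k\frac{w_k}{\varphi(z_k)}\{\Phi(z_k)-\mathbb I(x\le z_k)\},\qquad\Psi(y)=s\,\mathbb E\psi\Big(\frac{y+hZ}s\Big).\tag{8}$$

**Lemma 2.** Fix such a rule. Let $n\to\infty$ and $\eta:=\alpha+m^{-1/2}\to0$. Uniformly over attacks and over the laws and bandwidths in Lemma 1,
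$$\sum_kw_k\{\hat Q(z_k)-Q(z_k)\}=\frac1m\sum_{j=1}^m\Psi_n(Y_j)+O_{\mathbb P}(\eta^2),$$
where $\Psi_n$ is nonrandom, $\mathbb E\Psi_n(Y)=0$ and $\sup|\Psi_n-\Psi|\to0$.

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the $Y_j$ is uniformly within $O_{\mathbb P}(\eta)$ of the distribution function of $Y$. Convolving their difference with the $\mathcal N(0,h^2)$ density, and with its derivative, gives
$$\sup|\hat F-F|+\sup|\hat F'-F'|=O_{\mathbb P}(\eta).$$
Since $F'(Q(z_k))$ is bounded below and $F''$ is bounded, we get $\hat Q(z_k)-Q(z_k)=O_{\mathbb P}(\eta)$. The mean value theorem then gives the expansion with
$$\Psi_n(y)=\sum_k\frac{w_k}{F'(Q(z_k))}\Big\{\Phi(z_k)-\Phi\Big(\frac{Q(z_k)-y}h\Big)\Big\}.$$
This function is centered by the definition of $Q$. Lemma 1 gives $\sup|\Psi_n-\Psi|\to0$. ∎

### A.2 Proofs of the Results in Section 2.2

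*Proof of Theorems 1 and 2.* Take $\mu=0$, and first consider one coordinate with $\eta\to0$. Condition on the master's data and set $h=\hat\sigma$, which tends to $\sigma$ in probability. Then $\sqrt n\hat x_k=\hat Q(\Delta_k)\to\sqrt2\sigma\Delta_k$ and $\sqrt n\hat\mu_{\rm MOM}\to0$ in probability. Since $\sqrt2|\Delta_k|<3\sqrt K$, the projections are inactive with probability tending to one.

Apply Lemma 1 with $J=2K-1$. The polynomials $z,q_1,\dots,q_{2K-2}$ have degree at most $2K-1$ and Gaussian mean zero. By (1) and Lemma 2,
$$\sqrt n\hat\mu_K=\frac1m\sum_{j\notin\mathcal B}\Psi_n(Y_j)+O_{\mathbb P}(\alpha+m^{-1}+n^{1/2-K}).\tag{9}$$
The summands are conditionally i.i.d., bounded and centered. This proves Theorem 2 when $\eta\to0$.

If $\eta$ is bounded away from zero, it suffices to show that $\sqrt n\hat\mu_{\rm MOM}=O_{\mathbb P}(1)$, because of the projection. The event $\sqrt n|\hat\mu_{\rm MOM}|>M$ requires at least $\delta m$ honest workers with $|Y_j|>M$. Its probability is at most $\sigma^2/(\delta M^2)$. Passing to subsequences completes the proof of Theorem 2.

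Under the conditions of Theorem 1, the remainder in (9) is $o_{\mathbb P}(m^{-1/2})$. In coordinate $l$, the function $\Psi_n$ converges uniformly, in probability, to the bounded continuous function $\Psi_l$ given by (8) with $h=\sigma_l$. Moreover, $Y$ converges in law to $G\sim\mathcal N(0,\Sigma)$. The conditional Lindeberg theorem therefore gives a normal limit with covariances $\mathbb E\Psi_l(G_l)\Psi_{l'}(G_{l'})$.

Integration by parts gives $\mathbb E[\psi(Z)H_{r+1}(Z)]=b_r$. Also $\mathbb EH_r((x+Z)/\sqrt2)=2^{-r/2}H_r(x)$. Hence, in $L^2(\varphi)$,
$$\Psi_l(\sigma_lx)=\sigma_l\sum_{r\ge0}\frac{2^{-r/2}b_r}{(r+1)!}H_{r+1}(x),$$
and Mehler's formula gives (3). For $K=1$, this function is $2\sqrt\pi\,\sigma_l\{\Phi(x)-1/2\}$, which identifies $\mathcal C_1$ with the limiting VRMOM covariance. ∎

*Proof of Proposition 1.* Let $S_r$ have entries $\sigma_l\sigma_{l'}\rho_{ll'}^{r+1}/(r+1)!$. These matrices are positive semidefinite by the Schur product theorem, and $S_0=\Sigma$. By (3) and the arcsine series,
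$$\mathcal C_K=\sum_r2^{-r}b_r^2S_r,\qquad\mathcal C_{\rm MOM}=\sum_rH_r(0)^2S_r.$$
We have $b_0=1$, and $b_r=0$ if $r$ is odd or $0<r<2K$. It remains to show that $2^{-r}b_r^2\le c_KH_r(0)^2$ for even $r\ge2K$. For $K=1$ this holds because $b_r=H_r(0)$.

A Gauss rule underestimates the integral of a function whose even derivatives are nonnegative. So (6) gives $|b_r|\le\sqrt{r!}\,\mathbb Ee^{Z^2/4}=\sqrt{2\,r!}$. Also $H_r(0)^2/r!=\binom r{r/2}2^{-r}\ge(2r)^{-1/2}$. Therefore $2^{-r}b_r^2/H_r(0)^2\le2^{1-r}\sqrt{2r}\le4^{1-K}\sqrt K$. ∎

## B Proof of the Minimax Theories

### B.1 Technical Lemmas

Let $F_P$ be the law of $\sqrt n$ times the mean of $n$ observations from $P$. For laws $F,F'$ on $\mathbb R^p$, define
$$D_T(F,F')=\sup_{v,g}\Big|\int g(\langle v,y\rangle)\,d(F-F')(y)\Big|,$$
where $|v|=1$ and $g$ is $1$-Lipschitz with $|g|\le T$. The next lemma is the main step of the upper bound.

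**Lemma 3 (Stability of the mean under convolution).** Let $n\ge2$, $T\ge1$ and $P,P'\in\mathcal P_1$. If $\epsilon:=D_T(F_P,F_{P'})<2T-2$, then
$$\sqrt n\,|\mu_P-\mu_{P'}|\le C\epsilon+n^{-T^2}.$$

*Proof.* Put $\delta=\sqrt n|\mu_P-\mu_{P'}|$ and $d=T^2$. Take $g(y)$ to be $y-\sqrt n(\mu_P+\mu_{P'})/2$, clipped to $[-T,T]$. Both variances are at most one, so $\epsilon\ge\min(\delta,2T)-2$. Hence $\delta\le\epsilon+2$, and $\delta\le2\epsilon$ if $\delta\ge4$. We may therefore assume $n^{-d}<\delta<4$ and, after a shift, $\mu_{P'}=0$.

*Step 1: factorization.* Let $\chi_1,\chi_2$ be the characteristic functions of $X/\sqrt n$ under $P,P'$. They are entire, with $|\chi_i(t)|\le\exp\{(4|t|+2|t|^2)/n\}$ on $\mathbb C$. Define
$$A=n(\chi_1-\chi_2),\qquad W=\frac{\sin Tt}{Tt}\cdot\frac1n\sum_{i=0}^{n-1}\chi_1^i\chi_2^{n-1-i},\qquad G=AW=(\chi_1^n-\chi_2^n)\frac{\sin Tt}{Tt}.$$
Then $W(0)=1$ and $|A'(0)|=|G'(0)|=\delta$. For real $t$ and $a$, the function $y\mapsto\cos(ty+a)/\max(|t|,1/T)$ is admissible in $D_T$. It follows that
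$$|G(t)|\le\epsilon/T\qquad(t\in\mathbb R).\tag{10}$$

*Step 2: growth of $A$.* Write $M_A(r)=\max_{|t|\le r}|A(t)|$, and similarly for $W$ and $G$. The bounds on $\chi_i$ and Cauchy's estimate give
$$M_W(8T)\le e^{168d},\qquad M_A(8T\sqrt n)\le2ne^{160d},\qquad M_A(T/2)\ge\delta T/2\ge n^{-d}/2.$$
By Hadamard's three-circles theorem,
$$\log\frac{M_A(8T)}{M_A(T/2)}\le\frac{\log16}{\log(16\sqrt n)}\log\big(4n^{d+1}e^{160d}\big)\le Cd.\tag{11}$$

*Step 3: growth of $G$.* For $|t|\le T/2$, let $\omega_t$ be harmonic measure at $t$ on the circle of radius $T$. The Poisson kernel gives $\omega_t\le3\omega_0$. Jensen's formula gives $\int\log|W|\,d\omega_0\ge0$, and $M_W(T)\ge1$. Thus
$$-\int\log|W|\,d\omega_t\le\int\log\frac{M_W(T)}{|W|}\,d\omega_t\le3\log M_W(T).$$
Since $\log|A|=\log|G|-\log|W|$ is subharmonic, $M_A(T/2)\le M_G(T)M_W(T)^3$. Together with (11), this yields
$$M_G(8T)\le M_A(8T)M_W(8T)\le e^{Cd}M_G(T).\tag{12}$$

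*Step 4: polynomial approximation.* Let $G_\ell$ be the Taylor polynomial of $G$ of degree $\ell$. By (12) and Cauchy's estimates, $|G-G_\ell|\le8^{-\ell}e^{Cd}M_G(T)$ on $|t|\le T$. Choose $\ell\ge1$, at most an absolute multiple of $d$, so that this is at most $3^{-\ell}M_G(T)/4$.

Put $b=\max_{[-T,T]}|G_\ell|$. Bernstein's inequalities for polynomials give
$$\max_{|t|\le T}|G_\ell(t)|\le(1+\sqrt2)^\ell b,\qquad|G_\ell'(0)|\le\ell b/T.$$
The first implies $M_G(T)\le3^\ell b+M_G(T)/4$. Hence $|G-G_\ell|\le b/3$ on $[-T,T]$, and (10) gives $b\le3\epsilon/(2T)$. The second then gives $\delta\le3\ell\epsilon/(2T^2)\le C\epsilon$. ∎

The lower bounds require data distributions whose local means have a prescribed polynomial deviation from normality.

**Lemma 4 (Least favorable pair).** Let $R$ be an odd polynomial of degree at most $2K-1$ with $\|R\|_1=1$. Let $\delta>0$ satisfy $\varrho:=\delta(3n)^{K-1}\|R\|_2\le1/6$. There exist $P_\pm\in\mathcal P_1$ and $\xi\ge0$ such that
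$$\mathrm{TV}(P_+^{\otimes n},P_-^{\otimes n})\le\tfrac13,\qquad\mathrm{TV}(F_{P_+},F_{P_-})\le\delta+\xi,\qquad\pm\sqrt n\mu_{P_\pm}\ge\delta\,\mathbb E[ZR(Z)]-\xi.$$
Here $\xi\le24\varrho^2$. For fixed $K$ and $R$, also $\xi=O(\delta^2+n^{-K})$.

*Proof.* Write $R=\sum_ja_jH_j$ and $R_r=\sum_ja_jr^{j/2}H_j$, so that $\|R_r\|_2\le r^{K-1/2}\|R\|_2$. Put $u=\delta R_n/n$. Then $\sqrt n\|u\|_2\le3^{1-K}\varrho$. Let $\bar u$ be $u$ clipped to $[-1,1]$, and let $P_\pm$ have density $(1\pm\bar u)\varphi$.

Since $\bar u$ is odd, even functions have the same expectation under $P_\pm$ as under $\mathcal N(0,1)$. So $P_\pm$ are probability laws with variance at most one. With $X'$ an independent copy of $X$,
$$\mathbb Ee^{t(X-\mathbb EX)}\le\mathbb E\cosh t(X-X')\le\mathbb E\cosh2tX=e^{2t^2}.$$
Hence $P_\pm\in\mathcal P_1$. The $\chi^2$-divergence of $P_\pm^{\otimes n}$ from $\mathcal N(0,I_n)$ is at most $e^{\varrho^2}-1\le4\varrho^2$, which gives the first claim.

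Put $\gamma=n\|u-\bar u\|_2$. For $q\ge1$ we have $|u-\bar u|\le|u|^q$, so (6) gives
$$\gamma\le n\{(2q-1)^{K-1/2}\|u\|_2\}^q.$$
Taking $q=2$ gives $\gamma\le3\varrho^2$. Taking $q=2K+2$ gives $\gamma=O(n^{-K})$ for fixed $K$. Since $\sqrt n\,\mathbb E[Zu(Z)]=\delta\,\mathbb E[ZR(Z)]$, the third claim holds whenever $\xi\ge\gamma$.

Let $S=n^{-1/2}\sum_{i\le n}Z_i$. The density of $F_{P_\pm}$ relative to $\mathcal N(0,1)$ is $\mathbb E[\prod_i\{1\pm\bar u(Z_i)\}\mid S]$. Replacing $\bar u$ by $u$, one factor at a time, changes it by at most $\gamma e^\gamma\le2\gamma$ in $\|\cdot\|_1$.

Comparing coefficients in the Hermite generating function gives
$$\mathbb E\Big[\prod_{i\le r}H_{j_i}(Z_i)\,\Big|\,S\Big]=n^{-(j_1+\dots+j_r)/2}H_{j_1+\dots+j_r}(S).$$
Thus $\mathbb E[\prod_{i\le r}R_n(Z_i)\mid S]=R^{\diamond r}(S)$, where $R^{\diamond r}=\sum a_{j_1}\cdots a_{j_r}H_{j_1+\dots+j_r}$ does not depend on $n$. The case $n=r$ and Jensen's inequality give $\|R^{\diamond r}\|_2\le\|R_r\|_2^r$. Now expand
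$$\mathbb E\Big[\prod_i\{1\pm u(Z_i)\}\,\Big|\,S\Big]=1\pm\delta R(S)+\sum_{r=2}^n\binom nr\Big(\frac{\pm\delta}n\Big)^rR^{\diamond r}(S).$$
Since $\binom nr\le(3n/r)^r$, the $r$-th term has $\|\cdot\|_2$-norm at most $t_r^r$, where $t_r=3\delta r^{K-1}\|R\|_2\le3\varrho\le1/2$. The two densities are therefore within
$$\xi:=2\gamma+\sum_{r=2}^n2^{2-r}t_r^2$$
of $1\pm\delta R$ in $\|\cdot\|_1$. This proves the second claim. The bounds on $\gamma$ and $t_r$ give both bounds on $\xi$. ∎

**Lemma 5 (Two-point bound).** Let $F_\pm$ be the laws of an honest message under $P_\pm$. Suppose that, for some $\zeta\in(0,1)$,
$$\mathrm{TV}(P_+^{\otimes n},P_-^{\otimes n})\le1/3,\qquad\mathrm{TV}(F_+,F_-)\le(1-\zeta)\alpha,\qquad\zeta^2\alpha m\ge10.$$
Then the minimax error over any class containing $P_\pm$ is at least $|\mu_{P_+}-\mu_{P_-}|/2$.

*Proof.* Put $\epsilon=\mathrm{TV}(F_+,F_-)$ and $\epsilon'=\epsilon/(1+\epsilon)$. There are laws $G_\pm$ with
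$$(1-\epsilon')F_\pm+\epsilon'G_\pm=(F_+\vee F_-)/(1+\epsilon).$$
Make each worker Byzantine independently with probability $\epsilon'$, in which case it sends a draw from $G_\pm$. The messages then have the same law under both hypotheses and are independent of the master's data. By Chebyshev's inequality, more than $\alpha m$ workers are corrupted with probability at most $1/10$.

A smaller minimax error would thus give a test with both error probabilities at most $1/5$. This is impossible when the total variation distance is at most $1/3$. ∎

**Lemma 6 (The extremal quadrature rule).** Let $R$ attain (4), and put $\psi^*=\Gamma_K\operatorname{sign}R$. Then $\psi^*(x)-x$ is orthogonal in $L^2(\varphi)$ to all polynomials of degree at most $2K$. Moreover, there is a rule $(z_k,w_k)$ with real weights that is exact up to degree $2K-1$, and whose function $\psi$ in (8) equals $\psi^*$ almost everywhere.

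*Proof.* Differentiate the ratio in (4) along $R+tU$, where $U$ is odd of degree at most $2K-1$. This gives $\mathbb E[ZU(Z)]=\mathbb E[\psi^*(Z)U(Z)]$. For even $U$ both sides vanish, which proves the first claim.

Let $z_k$ be the jump points of $\psi^*$, and let $w_k/\varphi(z_k)$ be its jumps. Then $\psi=\psi^*$ almost everywhere, since both step functions have the same jumps and Gaussian mean zero. If $\deg V\le2K-1$, integration by parts gives
$$\sum_kw_kV(z_k)=\mathbb E[\psi^*(Z)\{ZV(Z)-V'(Z)\}]=\mathbb E[Z\{ZV(Z)-V'(Z)\}]=\mathbb EV(Z).\qquad∎$$

### B.2 Proofs of the Results in Section 3

*Proof of Theorem 3: upper bound.* Let $\mathbb F$ be the empirical law of the received vectors $\sqrt n\bar X_j$, and let $\mathbb F^\circ$ be its uncorrupted version. Then $D_T(\mathbb F,\mathbb F^\circ)\le2\alpha T$.

Theorem 1.1 of Boedihardjo (2024) states that the expected $D_\infty$-distance between the law of a vector $V$ and the empirical law of $m$ copies is at most $Cm^{-1/2}(\mathbb E|V|^3)^{1/3}$. After centering, this gives $\mathbb ED_T(\mathbb F^\circ,F_P)\le C\sqrt{p/m}$ on $\mathcal P_p$.

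Choose $\hat P\in\mathcal P_p$ to minimize $D_T(\mathbb F,F_{\hat P})$ to within $\sqrt{p/m}$. This can be done measurably by searching a countable dense subset. By Markov's inequality, with probability at least $9/10$,
$$D_T(F_P,F_{\hat P})\le4\alpha T+C_0\sqrt{p/m},$$
where $C_0$ is absolute. Take
$$T=4\sqrt{1+\log(1/\alpha)/\log n}+C_0\sqrt{p/m}.$$
Then the preceding bound is below $2T-2$, and $n^{-T^2}\le\alpha$. Apply Lemma 3 to the projections of $P$ and $\hat P$ on the direction of $\mu_{\hat P}-\mu_P$. We obtain $\sqrt n|\mu_{\hat P}-\mu_P|\le C(\alpha T+\sqrt{p/m})$, as required.

*Lower bound.* The term $\sqrt{p/(mn)}$ is the usual bound for $\mathcal N(\mu,I)$ without failures. If $\alpha m<40$, the other term is at most $C\sqrt{\alpha/n}\le C/\sqrt{mn}$. So assume $\alpha m\ge40$. It suffices to treat $p=1$, by setting the other coordinates to zero.

Let $K$ be the largest integer with $(27n)^{2K-2}\le1/\alpha$. Then $K\ge c\{1+\log(1/\alpha)/\log n\}$. Take $R(x)=x^{2K-1}/\mathbb E|Z|^{2K-1}$. The Cauchy–Schwarz inequality and $\mathbb EZ^{2K}=(2K-1)\mathbb EZ^{2K-2}$ give $\mathbb E[ZR(Z)]\ge\sqrt{2K-1}$. Hölder's inequality $\|R\|_2^3\le\|R\|_1\|R\|_4^2$ and (6) give $\|R\|_2\le3^{2K-1}$.

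Apply Lemma 4 with $\delta=\alpha/500$. Then $\varrho\le3\delta/\sqrt\alpha\le1/6$ and $\xi\le216\delta^2/\alpha\le\delta/2$. Lemma 5 with $\zeta=1/2$ gives $\sqrt n\,\mathcal R_1\ge\delta\sqrt{2K-1}/2$. ∎

*Proof of Theorem 4.* For the lower bound, let $R$ attain (4) with $\|R\|_1=1$. Fix $\zeta\in(0,1/2)$ and put $\delta=(1-2\zeta)\alpha$. By (5), Lemma 4 applies for large $n$, with $\xi=o(\alpha)$. Lemma 5 gives $\liminf\sqrt n\,\mathcal R_1/\alpha\ge(1-2\zeta)\Gamma_K$. Now let $\zeta\to0$.

For the upper bound, fix $h>0$ and use the rule of Lemma 6. Our estimator will be shift equivariant, so take $\mu=0$. Lemma 1 with $J=2K$ gives, uniformly over $\mathcal P_1$,
$$\sum_kw_kQ(z_k)=n^{1/2-K}\beta+O(n^{-K}),\qquad\beta=s\sum_kw_kq_{2K-1}(z_k).$$
Since $s\ge h$, the number $\beta$ is a locally Lipschitz function of the central moments of $X$ up to order $2K+1$. Substituting the master's sample central moments gives $\hat\beta=\beta+O_{\mathbb P}(n^{-1/2})$, uniformly over $\mathcal P_1$. Define
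$$\sqrt n\,\hat\mu=\sum_kw_k\hat Q(z_k)-n^{1/2-K}\hat\beta.$$
By (8), $\sup|\Psi|\le s\Gamma_K\le\sqrt{1+h^2}\,\Gamma_K$. Separating the Byzantine and honest terms in Lemma 2 gives
$$\sqrt n|\hat\mu|\le\alpha\{\sqrt{1+h^2}\,\Gamma_K+o(1)\}+O_{\mathbb P}(m^{-1/2}+\alpha^2+n^{-K}),\tag{13}$$
uniformly over laws and attacks. The last term is $o_{\mathbb P}(\alpha)$ by (5). Let $n\to\infty$ and then $h\to0$. ∎

*Proof of Theorem 5.* Use the rule with the single node $0$, for which $\sup|\psi|=\sqrt{\pi/2}$. By Lemma 1, $Q(0)=\sqrt n\mu+n^{-1/2}\beta_n+O(n^{-K})$. Here $\beta_n$ is a function of the central moments up to order $2K+1$, locally Lipschitz uniformly in $n$.

Subtract the master's mean $\bar X_0$ from the $m$ reported raw observations, and clip them at $\pm\log(1/\alpha)$. Condition on $\bar X_0$, which is within $1$ of $\mu$ with probability tending to one. The $j$-th empirical moment then estimates $\mathbb E\{(X-\bar X_0)^j\mid\bar X_0\}$ with three sources of error:

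- The attack contributes at most $2\alpha\log^j(1/\alpha)$.
- Sampling contributes $O_{\mathbb P}(m^{-1/2})$.
- Clipping contributes $O(\alpha)$, by the sub-Gaussian tail.

Central moments are polynomials in these moments. So we obtain $\hat\beta_n=\beta_n+O_{\mathbb P}(\alpha\log^{2K+1}n)$, and $n^{-1/2}(\hat\beta_n-\beta_n)=o_{\mathbb P}(\alpha)$. The argument for (13), applied to $\sqrt n\hat\mu=\hat Q(0)-n^{-1/2}\hat\beta_n$, gives the upper bound.

For the lower bound, take $P_\pm=\mathcal N(\pm\delta\sqrt{\pi/(2n)},1)$ with $\delta=(1-\zeta)\alpha$. Complete local samples have total variation distance $2\Phi(\delta\sqrt{\pi/2})-1\le\delta$. Apply Lemma 5 and let $\zeta\to0$. ∎

*Proof of Proposition 2.* The sequence is nondecreasing by definition. Suppose $\Gamma_{K+1}=\Gamma_K$. A maximizer $R$ for $K$ is then also a maximizer for $K+1$. By Lemma 6, $\psi^*(x)-x$ is orthogonal to all polynomials of degree at most $2K+2$. But this function changes sign only at zeros of $R$ and at $\pm\Gamma_K$. Some polynomial of degree at most $2K+1$ therefore has the same sign almost everywhere, which is a contradiction.

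Clearly $\Gamma_1=1/\mathbb E|Z|$. For $K=2$, put $\chi(x)=\operatorname{sign}(x^3-yx)$. The equation for $y$ gives $\mathbb E[\chi(Z)H_3(Z)]=0$ and $\mathbb E[Z\chi(Z)]=\sqrt{2/\pi}\,y/(1-y)$. Every odd $R$ of degree at most three thus satisfies
$$\mathbb E[ZR(Z)]\,\mathbb E[Z\chi(Z)]=\mathbb E[\chi(Z)R(Z)]\le\|R\|_1,$$
with equality for $R=x^3-yx$. This gives $\Gamma_2$.

Let $x_*$ be the largest zero of $H_{K+1}$, so that $x_*\sim2\sqrt K$ (Szegő, 1975). Put $U=H_{K+1}/(x^2-x_*^2)$. The Gauss rule with $K+1$ nodes gives $\|xU\|_2=x_*\|U\|_2$. Taking $R=xU^2$ in (4) and using the Cauchy–Schwarz inequality gives $\Gamma_K\ge x_*$.

For the converse, let $R$ attain (4), put $g=R\varphi$, and use norms with respect to Lebesgue measure. The function $g$ lies in the span of the orthonormal Hermite functions $e_0,\dots,e_{2K-1}$. These satisfy $|e_j|\le1$ by (6), and
$$xe_j=\sqrt{(j+1)/2}\,e_{j+1}+\sqrt{j/2}\,e_{j-1}.$$
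The first fact gives $\|g\|_{L^\infty}\le\sqrt{2K}\|g\|_{L^2}$, and hence $\|g\|_{L^2}\le\sqrt{2K}\|g\|_{L^1}$. The second gives $\|x^ig\|_{L^2}\le(4K+2\ell)^{i/2}\|g\|_{L^2}$ for $i\le\ell+1$. Therefore
$$\|x^\ell g\|_{L^1}\le\sqrt\pi\,\big\|\sqrt{1+x^2}\,x^\ell g\big\|_{L^2}\le2(4K+2\ell)^{\ell/2+1}\|g\|_{L^1}.$$
By Hölder's inequality, $\Gamma_K\le(\|x^\ell g\|_{L^1}/\|g\|_{L^1})^{1/\ell}$. Taking $\ell=\lceil\sqrt K\rceil$ gives $\Gamma_K\le(2+o(1))\sqrt K$. ∎

## C Proof for the RCSL Estimator

*Proof of Theorem 6.* The number of machines is polynomial in $n$, and all moments in Assumption 1 are finite. By Rosenthal's inequality and a union bound, with probability tending to one,
$$\|\nabla g_j(\theta)-\mathbf A\|_{\rm op}\le Cn^{-1/3}\tag{14}$$
for the master, every honest worker and all $|\theta-\theta^*|\le n^{-1/3}$. We work on this event.

Consider the master's empirical risk plus any linear function, and suppose that its gradient $v$ at $\theta^*$ is $o(n^{-1/3})$. By convexity and (14), it has a unique minimizer, equal to
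$$\theta^*-\mathbf A^{-1}v+O(n^{-1/3}|v|).\tag{15}$$
Put $e_t=\hat\theta^{(t)}-\theta^*$. By (15), $e_0=O_{\mathbb P}(n^{-1/2})$, so the $\hat\sigma_l$ are consistent.

With $\hat\sigma_l$ fixed, each coordinate of GHQM is shift equivariant and nondecreasing in every message, because the weights are positive. It is therefore $1$-Lipschitz in the maximum norm of the messages. If $|e_t|\le n^{-1/3}$, then (14) shows that the honest messages equal $g_j(\theta^*)+\mathbf Ae_t+O(n^{-1/3}|e_t|)$. Hence
$$\bar g^{(t)}=\mathbf Ae_t+a_t+O(n^{-1/3}|e_t|),$$
where $a_t$ is GHQM applied to the honest vectors $g_j(\theta^*)$ and to the Byzantine messages minus $\mathbf Ae_t$. Theorem 1 allows arbitrary data-dependent attacks, so $\sqrt Na_t\xrightarrow{d}\mathcal N(0,\mathcal C_K)$.

The gradient of the surrogate loss at $\theta^*$ is
$$g_0(\theta^*)-g_0(\hat\theta^{(t)})+\bar g^{(t)}=a_t+O(n^{-1/3}|e_t|).$$
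By (15),
$$e_{t+1}=-\mathbf A^{-1}a_t+O\{n^{-1/3}(|e_t|+|a_t|)\}.$$
Induction gives $e_t=-\mathbf A^{-1}a_{t-1}+o_{\mathbb P}(N^{-1/2})+O_{\mathbb P}(n^{-1/2-t/3})$ for each fixed $t\ge1$. For $t\ge3K$, the last term is $o_{\mathbb P}(N^{-1/2})$. ∎
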